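# Sharp minimax risk over all pooling designs for group testing with aggregated covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** When a continuous covariate is expensive to assay, specimens are often pooled and only their sum is measured. Nonparametric theory for such data has concentrated on disjoint pools chosen in advance. We find the smallest risk attainable over all designs, allowing pools that overlap, have arbitrary weights and are chosen sequentially. First we consider estimating a density in a Sobolev ball of integer order $s$ under integrated squared error. We show that $n$ pooled assays of $N$ specimens cannot improve on $n$ individual assays, not even in the constant, provided that $\log N=o(n^{1/(2s+1)})$. Next we consider the conditional prevalence of a disease with known overall prevalence $\delta\to0$, using $n_X$ assays and $n_Y$ group tests. Under a weighted integrated squared error and a similar condition on $N$, the minimax risk is asymptotically that of a sample of $k$ diseased individuals. If the assays are planned in advance and $n_Y\ge \min(N,n_X)$, then $k=\delta\min(N,n_X)$, which is attained without pooling. For sequential designs,
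$$k=\min\Big\{\delta N,\ n_X,\ \frac{n_Y}{\log_2\{n_Y/(\delta n_X)\}}\Big\},$$
provided that $n_Y/(\delta n_X)\to\infty$ and that the covariate is bounded if $n_X>n_Y$. Two stages suffice when $n_X\le n_Y$. The main tool is an information inequality for adaptively chosen linear measurements.

**Keywords:** adaptive design, cost of assays, overlapping pools, Pinsker constant, pooled biomarker, rare disease, van Trees inequality.

## 1 Introduction

Epidemiological studies pool specimens for two kinds of measurement. A group test reveals whether a pool contains an infected individual, and it saves many tests when infection is rare (Dorfman, 1943). A pooled assay returns the sum of a continuous biomarker over the pool. It is used in the hope of a similar saving when the biomarker is expensive to measure; see Weinberg and Umbach (1999), Faraggi et al. (2003) and Schisterman et al. (2010).

The target is often the prevalence curve $p(x)=P(Y=1|X=x)$, where $Y$ is the disease status and $X$ is the biomarker. For individually observed $X$, nonparametric estimators were developed by Delaigle and Meister (2011) and Delaigle and Hall (2012). Delaigle and Zhou (2015) treated the case where each pool yields only a test result and a sum. Their estimators extract roots of Fourier transforms, and their rates deteriorate as the pools grow. The same happens when a density is estimated from sums (Linton and Whang, 2002), and Meister (2007) and Duval and Kappus (2017) proved lower bounds showing that this deterioration is real.

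Those lower bounds concern one design, with disjoint pools of equal size. They leave open the question that motivates pooling: for a given number of assays and tests, does some way of aggregating the covariate reduce the error? Overlapping and sequential pools are the source of the largest gains in classical group testing, and the answer for sums is not evident. One assay of all $N$ specimens estimates the mean of $X$ as well as $N$ separate assays do. If $X$ is binary, one suitably weighted sum reveals every value.

We answer this question for smooth curves, with exact constants. Throughout, $X$ is scalar, the smoothness class is a Sobolev ball, and $N$ may be as large as the exponential of a small power of the effective sample size. There are three results.

1. For estimating a density under integrated squared error, $n$ pooled assays are asymptotically worth no more than $n$ individual ones, however they are chosen (Theorem 4.1).
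2. For the prevalence curve of a rare disease with known overall prevalence $\delta$, and a weighted squared error, no design whose assays are planned in advance improves on testing and assaying the same number of individuals separately (Theorem 4.2). Planning the assays in advance therefore forfeits the whole gain of group testing.
3. In the same setting, we find the exact risk of the best sequential design as a function of the numbers of specimens, assays and tests (Theorem 4.3). This requires the tests to be much more numerous than the cases expected among $n_X$ individuals, and a bounded covariate if assays outnumber tests. The optimal design pools for the tests and never for the assays.

The main contribution is the lower bound. Each assay is a noiseless real number that may involve every specimen, so it cannot be charged a fixed number of bits. Moreover, a sequential design can extract more information per assay about one given Fourier coefficient than individual assays can (Remark 4.2). We show that this advantage disappears on average over a band of frequencies.

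The closest information inequalities that we know are those of Zamir and Feder (1993), which concern a fixed linear map of independent variables. Gaussian conditioning is a familiar device in lower bounds for linear sketches (Andoni et al., 2013) and adaptive sensing (Arias-Castro et al., 2013), where the target is a vector or its norm. Barnes et al. (2020) combined bounds on the trace of the Fisher information with the van Trees inequality under communication constraints.

The constant in our risk is that of Pinsker (1980); see Efroimovich and Pinsker (1982) and Schipper (1996) for densities. Our prior follows Golubev and Nussbaum (1990) and Belitser and Levit (1995). The counting of test outcomes is classical (Aldridge et al., 2019), and the designs that attain our bounds are assembled from known components, credited below.

Section 2 describes the model and the class of designs, and Section 3 constructs the optimal procedures. The theorems are stated in Section 4. Section 5 discusses imperfect measurements, individually observed outcomes and small pools. The proofs are in Appendix A.

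## 2 Model, data and designs

### 2.1 Model and data

The unobserved data are independent and identically distributed (i.i.d.) pairs $(X_i,Y_i)$, $i=1,\dots,N$, with $X_i\in\mathbb R$ and $Y_i\in\{0,1\}$. An individual with $Y_i=1$ is called a case. Let $f$ be the density of $X_i$ and let $\delta=P(Y_i=1)$. The density of $X_i$ among cases is
$$g=pf/\delta .$$
We treat $\delta$ as known. We also treat $f$ as known, which strengthens the lower bounds; Remark 4.1 shows when this knowledge can be dispensed with. The error of an estimator $\hat p$ is measured by
$$\mathrm{MISE}(\hat p)=\delta^{-2}E\int(\hat p-p)^2f^2 . \tag{2.1}$$

Two measurements are available. An *assay* with weights $\mathbf v\in\mathbb R^N$ returns $\sum_i v_iX_i$. A *test* of a set $\mathcal A\subseteq\{1,\dots,N\}$ returns $\max_{i\in\mathcal A}Y_i$.

### 2.2 Pooling designs

A *sequential design* makes at most $n_X$ assays and at most $n_Y$ tests, in any order. Each measurement is chosen as a measurable function of the earlier results and of a randomiser $\xi$ that is independent of the data. Specimens may be reused, and pool sizes are unrestricted. An estimator is a function of the record $T$, which consists of $\xi$ and all the results.

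A design has *fixed assays* if all its weight vectors are functions of $\xi$ alone. Its tests may still be sequential. The design of Delaigle and Zhou (2015) has fixed assays, with $n_X=n_Y=n$ and $N=\nu n$ for pools of size $\nu$.

We write
$$z=\frac{n_Y}{\delta n_X},\qquad k_{\rm fix}=\delta\min(N,n_X),\qquad k_{\rm seq}=\min\Big(\delta N,\ n_X,\ \frac{n_Y}{\log_2z}\Big). \tag{2.2}$$

## 3 Designs and estimators

### 3.1 Estimator based on a sample of cases

Suppose that a design has selected $K$ cases, using only test results and $\xi$. Given $K$, their covariates are i.i.d. with density $g$, and $\mu=E(K)$ does not depend on $g$. Let $\Phi(\omega)$ be the sum of $e^{\mathrm i\omega X_i}$ over these cases.

For an integer $s\ge1$ and a cut-off $J>1$, put $\lambda(t)=(1-|t|^s)_+$. Let $\Lambda(\omega)=1$ if $|\omega|\le J/\log J$, and $\Lambda(\omega)=\lambda(\omega/J)$ otherwise. We use
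$$\hat g(x)=\frac1{2\pi\mu}\int e^{-\mathrm i\omega x}\Lambda(\omega)\Phi(\omega)\,d\omega,\qquad \hat p=\delta\hat g/f\ \text{ on }\{f>0\}. \tag{3.1}$$

The simplest design tests and assays $\min(N,n_X)$ individuals separately. We call it the *unpooled design*. It has $\mu=k_{\rm fix}$.

### 3.2 A two-stage design

Let $k=k_{\rm seq}$, and fix a small $\epsilon>0$ and a large integer $D$. Arrange the specimens in *units* of size $b$, where
$$b=1\ \text{ if }n_X\le n_Y,\qquad b=\lfloor (n_X/n_Y)\log_2z\rfloor\ \text{ if }n_X>n_Y .$$
A unit is positive if it contains a case, which has probability $\delta'=1-(1-\delta)^b$. Form $B=\lfloor(1-2\epsilon)k/D\rfloor$ disjoint batches of $M=\lfloor(1-\epsilon)D/\delta'\rfloor$ units. Treat each batch as follows.

1. Make $m_0=\lceil(1+\epsilon)D\log_2(1/\delta')\rceil$ tests, each unit entering each test independently with probability $1-2^{-1/D}$. Find a smallest set of units whose positivity would give exactly the observed results. If this set has more than $D$ units, replace it by the empty set.
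2. Test each unit in that set separately, and assay each of its members. Retain the units that test positive.

The first stage is the random design of Malyutov (1978), with the decoder studied by Aldridge et al. (2014). When $b=1$, the retained units are cases with known covariates, and we apply (3.1).

### 3.3 When assays outnumber tests

If $n_X>n_Y$, we know the covariates of all members of the retained units, but not which members are cases. We do not need to identify them. As in the homogeneous pooling of Delaigle and Hall (2012), it is enough to count the cases with covariates in short intervals.

Suppose that $f$ vanishes outside a known bounded interval, and put $A=(\log z)^{1/2}$. Cover the interval by $O(Ak)$ bins of length $1/(Ak)$, with midpoints $x_r$. Let $K_r$ be the number of retained cases in bin $r$.

Give each retained individual an independent sequence of fair bits. Let $N_{r,t}$ be the number of distinct prefixes of length $t$ among the cases in bin $r$. One test of the bin gives $N_{r,0}=1\{K_r\ge1\}$. Testing the two extensions of each occupied prefix of length $t-1$ then gives $N_{r,t}$. Continue to an independent random depth $H_r$, with $P(H_r\ge t)=(3/4)^t$, and put
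$$\hat K_r=N_{r,0}+\sum_{t=1}^{H_r}(4/3)^t(N_{r,t}-N_{r,t-1}). \tag{3.2}$$
This is the debiasing device of Rhee and Glynn (2015).

In (3.1) we replace $\Phi$ by $\tilde\Phi(\omega)=\sum_r\hat K_re^{\mathrm i\omega x_r}$. If the tests run out, we stop and set $\hat p=0$.

## 4 Theoretical properties

### 4.1 Smoothness classes

Let $\|\cdot\|$ denote the $L_2(\mathbb R)$ norm and $W^s$ the Sobolev space of integer order $s\ge1$. We always use the continuous version of a function in $W^s$. For a density $g_0\in W^s$ and constants $Q>0$ and $\rho\ge2$, define
$$\mathcal G_0=\{g\in W^s:\ g\text{ is a density},\ \|(g-g_0)^{(s)}\|^2\le Q\},\qquad \mathcal G=\{g\in\mathcal G_0:\ g\le\rho f\}.$$
The centre $g_0$ is not used by our estimators. It need not equal $f$, so the results cover covariates that are strongly associated with the disease. No condition is placed on the zeros of Fourier transforms.

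Pinsker's risk for $k$ observations, and the corresponding cut-off, are
$$r(k)=\{(2s+1)Q\}^{\frac1{2s+1}}\Big\{\frac{s}{\pi(s+1)k}\Big\}^{\frac{2s}{2s+1}},\qquad J=\Big\{\frac{\pi(s+1)(2s+1)Qk}{s}\Big\}^{\frac1{2s+1}} .$$
We use this $J$ in (3.1). Direct integration gives
$$QJ^{-2s}=\frac J{\pi k}\int_0^1\lambda(1-\lambda),\qquad r(k)=\frac J{\pi k}\int_0^1\lambda . \tag{4.1}$$
Limits are taken along sequences of $(N,n_X,n_Y,\delta)$, with $f,g_0,s,Q,\rho$ fixed.

### 4.2 Aggregated covariates alone

Our first theorem involves no outcomes.

**Theorem 4.1.** *Let $X_1,\dots,X_N$ be i.i.d. with density $g$. Assume that $n\to\infty$, $n\le N$ and $\log N=o(n^{1/(2s+1)})$. Then*
$$\inf\ \sup_{g\in\mathcal G_0}E\|\hat g-g\|^2\sim r(n),$$
*where the infimum is over all sequential designs with at most $n$ assays and all estimators. The bound is attained by assaying $n$ specimens individually.*

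### 4.3 The prevalence curve

Let $\mathcal R_{\rm seq}$ be the infimum of $\sup_{g\in\mathcal G}\mathrm{MISE}(\hat p)$ over all sequential designs and estimators. Let $\mathcal R_{\rm fix}$ be the same infimum over designs with fixed assays. We use the following conditions.

(C1) The densities $f$ and $g_0$ belong to $W^s$, $\{g_0>0\}=\{f>0\}$, and $g_0\le\rho f/2$.

(C2) $\delta\to0$, $k\to\infty$ and $\log N=o(k^{1/(2s+1)})$.

**Theorem 4.2.** *Assume (C1), and (C2) with $k=k_{\rm fix}$. Then $\mathcal R_{\rm fix}\ge\{1+o(1)\}r(k_{\rm fix})$, whatever the value of $n_Y$. If $n_Y\ge\min(N,n_X)$, then $\mathcal R_{\rm fix}\sim r(k_{\rm fix})$, and the unpooled design attains the bound.*

**Theorem 4.3.** *Assume (C1), (C2) with $k=k_{\rm seq}$, and $z\to\infty$. Then $\mathcal R_{\rm seq}\ge\{1+o(1)\}r(k_{\rm seq})$. If in addition $n_X\le n_Y$, or $f$ vanishes outside a known bounded interval, then*
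$$\mathcal R_{\rm seq}\sim r(k_{\rm seq}).$$
*The procedure of Sections 3.2 and 3.3 attains the bound when $\epsilon\to0$ and $D\to\infty$ suitably slowly. It has two stages if $n_X\le n_Y$.*

Each term of $k_{\rm seq}$ has a simple meaning. The specimens contain about $\delta N$ cases. One assay is worth at most one case. Finally, the tests must raise the prevalence among the assayed individuals from $\delta$ to $k/n_X$, and this costs about $\log_2z$ tests per case.

Take $n_X=n_Y=n\le N$, and suppose that each of $n$ pools is both tested and assayed. The designs of Section 3 can be run in this way. Under the conditions of the theorems, the effective numbers of cases are then
$$\delta n\quad\text{with one stage},\qquad \min\{\delta N,\ n/\log_2(1/\delta)\}\quad\text{with two or more stages.} \tag{4.2}$$
When specimens are plentiful, the best one-stage study thus needs $1/\{\delta\log_2(1/\delta)\}$ times as many pools as the best two-stage study. This asymptotic factor is about 100 at $\delta=0.001$.

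**Remark 4.1.** (Unknown $f$.) If $k=o(n_X)$, as in (4.2), the bounds are attained without knowing $f$. Assay $m=\lfloor\epsilon\min(N,n_X)\rfloor$ specimens chosen in advance; in the unpooled design, use those already assayed. Let $\hat f$ be the positive part of the density estimator in (3.1) computed from these $m$ values, with $\mu=m$. Take $\hat p=\delta\min(\rho,\hat g_+/\hat f)$, with $\hat p=0$ where $\hat f=0$. This is justified in Section A.3.

### 4.4 An information inequality for adaptive assays

The lower bounds rest on the following Gaussian result. Let $X_i=U_i+\sigma G_i$, $i=1,\dots,m$, where the $U_i$ are constants, $\sigma>0$ and $G\sim N(0,I_m)$. We observe $\mathbf v_t^{\rm T}X$ for $t=1,\dots,n$, where $\mathbf v_t$ is a function of the earlier observations.

Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t$ observations, and let $\Pi_t$ be the orthogonal projection onto the span of $\mathbf v_1,\dots,\mathbf v_t$. Call $h_i=(\Pi_n)_{ii}$ the *leverage* of individual $i$. Then $0\le h_i\le1$ and $\sum_ih_i\le n$.

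**Proposition 4.1.** *Let $\omega_j=2\pi j/\Delta$, where $\Delta>0$ and $j$ ranges over a finite set of positive integers. Let $w_j\ge0$ sum to one. For constants $c_i\in[-1,1]$ and $0<\gamma<1/2$,*
$$\sum_jw_jE\Big|E\Big(\sum_ic_ie^{\mathrm i\omega_jX_i}\Big|\mathcal F_n\Big)\Big|^2\le E\sum_{i:\,h_i\ge1-\gamma}c_i^2+\frac{4\zeta}\gamma E\sum_{i:\,h_i>1/4}c_i^2+4m^2\eta ,$$
*where*
$$\zeta^2=\Big(1+\frac{2\Delta}{\sigma\sqrt\gamma}\Big)\max_jw_j,\qquad \eta=\exp\Big(-\gamma\sigma^2\min_j\omega_j^2/32\Big).$$

When the weights are spread over a wide band of high frequencies, $\zeta$ and $\eta$ are small. The information is then bounded by the contribution of the individuals whose leverage is close to one. There are at most $n/(1-\gamma)$ of these.

**Remark 4.2.** (Averaging over frequencies is necessary.) Let $X_1,X_2$ be independent standard normal. Assay $X_1-X_2$, and then assay $X_1$ if and only if $\cos\{\omega(X_1-X_2)\}>0$. As $\omega\to\infty$, the expected number of assays tends to $3/2$, while
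$$E\big|E(e^{\mathrm i\omega X_1}+e^{\mathrm i\omega X_2}\,|\,\text{results})\big|^2\to1+2/\pi>3/2 .$$
Individual assays contribute exactly 1 each. At a single frequency, therefore, adaptive pooling does better.

## 5 Extensions

### 5.1 Imperfect tests and assays

The lower bounds remain valid if each result is passed through a known random distortion whose randomness is independent of the data, because a design can simulate this with $\xi$. This covers imperfect sensitivity and specificity, measurement error and detection limits.

The proof uses only one property of a test: its result is binary and is determined by $(Y_1,\dots,Y_N)$, $\xi$ and the earlier results. The lower bounds therefore also cover dilution effects that depend on the number of cases in the pool. We do not claim that they are attained with imperfect measurements.

### 5.2 Individually observed outcomes

In the setting of Zhang and Albert (2011), and of Section 7.2 of Delaigle and Zhou (2015), every $Y_i$ is observed. This corresponds to taking $n_Y$ arbitrarily large. Under (C1) and (C2), Theorem 4.3 then gives the effective sample size $\min(\delta N,n_X)$. Pooling by outcome, as in Weinberg and Umbach (1999), is useful for a logistic slope. For the nonparametric curve it cannot improve on assaying cases individually.

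### 5.3 Small pools

The design of Section 3.2 tests pools whose size is of order $1/\delta$. Suppose instead that we have the resources of Delaigle and Zhou (2015), namely $N=\nu n$ specimens and $n$ pools, with $\nu$ fixed. Then $k_{\rm seq}=\delta N$ eventually, and pools of size $\nu$ suffice.

Test $\lfloor(1-\epsilon)n\rfloor$ disjoint pools of size $\nu$, and then test and assay the members of the positive pools individually. By Chebyshev's inequality, the second stage exceeds the budget with probability $O(1/n)$, and we then set $\hat p=0$. The number of cases in the tested pools is binomial with mean asymptotic to $(1-\epsilon)\delta N$, so (A.8) below applies. Letting $\epsilon\to0$, this procedure is as accurate as measuring all $N$ individuals. By Theorem 4.2, fixing the assays in advance loses at least a factor $\nu$ in effective sample size.

## References

[1] Aldridge, M., Baldassini, L. and Johnson, O. (2014). Group testing algorithms: bounds and simulations. *IEEE Trans. Inform. Theory* **60**, 3671–3687.

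[2] Aldridge, M., Johnson, O. and Scarlett, J. (2019). Group testing: an information theory perspective. *Found. Trends Commun. Inform. Theory* **15**, 196–392.

[3] Andoni, A., Nguyen, H.L., Polyanskiy, Y. and Wu, Y. (2013). Tight lower bound for linear sketches of moments. arXiv:1306.6295.

[4] Arias-Castro, E., Candès, E.J. and Davenport, M.A. (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* **59**, 472–481.

[5] Barnes, L.P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.* **21**(236), 1–30.

[6] Belitser, E.N. and Levit, B.Y. (1995). On minimax filtering over ellipsoids. *Math. Methods Statist.* **4**, 259–273.

[7] Delaigle, A. and Hall, P. (2012). Nonparametric regression with homogeneous group testing data. *Ann. Statist.* **40**, 131–158.

[8] Delaigle, A. and Meister, A. (2011). Nonparametric regression analysis for group testing data. *J. Amer. Statist. Assoc.* **106**, 640–650.

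[9] Delaigle, A. and Zhou, W.-X. (2015). Nonparametric and parametric estimators of prevalence from group testing data with aggregated covariates. *J. Amer. Statist. Assoc.* **110**, 1785–1796.

[10] Dorfman, R. (1943). The detection of defective members of large populations. *Ann. Math. Statist.* **14**, 436–440.

[11] Duval, C. and Kappus, J. (2017). Nonparametric adaptive estimation for grouped data. *J. Statist. Plann. Inf.* **182**, 12–28.

[12] Efroimovich, S.Y. and Pinsker, M.S. (1982). Estimation of square-integrable probability density of a random variable. *Probl. Inform. Transm.* **18**, 175–189.

[13] Faraggi, D., Reiser, B. and Schisterman, E.F. (2003). ROC curve analysis for biomarkers based on pooled assessments. *Statist. Med.* **22**, 2515–2527.

[14] Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1**, 59–79.

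[15] Golubev, G.K. and Nussbaum, M. (1990). A risk bound in Sobolev class regression. *Ann. Statist.* **18**, 758–778.

[16] Linton, O. and Whang, Y.-J. (2002). Nonparametric estimation with aggregated data. *Econom. Theory* **18**, 420–468.

[17] Malyutov, M.B. (1978). The separating property of random matrices. *Math. Notes* **23**, 84–91.

[18] Meister, A. (2007). Optimal convergence rates for density estimation from grouped data. *Statist. Probab. Lett.* **77**, 1091–1097.

[19] Pinsker, M.S. (1980). Optimal filtering of square-integrable signals in Gaussian noise. *Probl. Inform. Transm.* **16**, 120–133.

[20] Rhee, C.-H. and Glynn, P.W. (2015). Unbiased estimation with square root convergence for SDE models. *Oper. Res.* **63**, 1026–1043.

[21] Schipper, M. (1996). Optimal rates and constants in $L_2$-minimax estimation of probability density functions. *Math. Methods Statist.* **5**, 253–274.

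[22] Schisterman, E.F., Vexler, A., Mumford, S.L. and Perkins, N.J. (2010). Hybrid pooled–unpooled design for cost-efficient measurement of biomarkers. *Statist. Med.* **29**, 597–613.

[23] Weinberg, C.R. and Umbach, D.M. (1999). Using pooled exposure assessment to improve efficiency in case-control studies. *Biometrics* **55**, 718–726.

[24] Zamir, R. and Feder, M. (1993). A generalization of the entropy power inequality with applications. *IEEE Trans. Inform. Theory* **39**, 1723–1728.

[25] Zhang, Z. and Albert, P.S. (2011). Binary regression analysis with pooled exposure measurements: a regression calibration approach. *Biometrics* **67**, 636–645.

## A Proofs

### A.1 Proof of Proposition 4.1

The vector $\mathbf v_t$ is $\mathcal F_{t-1}$-measurable. Hence $\Pi_t$ is $\mathcal F_{t-1}$-measurable and, by induction, $G$ is normal given $\mathcal F_t$, with covariance $I-\Pi_t$.

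Let $y_{t,i}$ be the $i$th column of $I-\Pi_t$, with $\Pi_0=0$. Given $\mathcal F_t$, the variances of $X_i$ and $X_i-X_l$ are $\sigma^2|y_{t,i}|^2$ and $\sigma^2|y_{t,i}-y_{t,l}|^2$. Both are nonincreasing in $t$, and $|y_{n,i}|^2=1-h_i$.

**Step 1: Reduction to pairs.** Put $\mathcal E=\{i:h_i\ge1-\gamma\}$. For $i\notin\mathcal E$ we have $|E(e^{\mathrm i\omega_jX_i}|\mathcal F_n)|\le\eta$. Since $\mathcal E$ is $\mathcal F_n$-measurable, Jensen's inequality bounds the left side of the proposition by
$$E\sum_{i\in\mathcal E}c_i^2+\sum_{i\ne l}c_ic_l\,E\big[1\{i,l\in\mathcal E\}\Psi(X_i-X_l)\big]+3m^2\eta, \tag{A.1}$$
where $\Psi(x)=\sum_jw_j\cos(\omega_jx)$.

If $V$ is normal with any mean and with variance $v\ge\gamma\sigma^2/16$, then
$$|E\Psi(V)|\le\eta,\qquad E|\Psi(V)|\le\zeta . \tag{A.2}$$
The first bound is immediate. The second follows from
$$E\Psi(V)^2\le\sum_{j,j'}w_jw_{j'}e^{-v(\omega_j-\omega_{j'})^2/2}\le\Big(1+\frac{\Delta}{\sqrt{2\pi v}}\Big)\max_jw_j .$$

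**Step 2: Stopping when a difference is revealed.** For $i\ne l$, let $\tau=\tau(i,l)$ be the first $t\le n$ with $|y_{t,i}-y_{t,l}|<\sqrt\gamma/4$, and let $\tau=\infty$ if there is none. Then $\tau\ge1$ and $\{\tau=t\}\in\mathcal F_{t-1}$. Call the pair *bad* if $\tau<\infty$ and $\max(|y_{\tau,i}|,|y_{\tau,l}|)>\sqrt\gamma$. There are three possibilities.

- Suppose $\tau=\infty$. The event $\{\tau=\infty;\ i,l\in\mathcal E\}$ belongs to $\mathcal F_n$. On it, the first bound in (A.2) applies given $\mathcal F_n$.
- Suppose $\tau=t$ and the pair is not bad. This event belongs to $\mathcal F_{t-1}$, and it implies $i,l\in\mathcal E$. On it, the first bound in (A.2) applies given $\mathcal F_{t-1}$.
- Suppose $\tau=t$ and the pair is bad. This event also belongs to $\mathcal F_{t-1}$. We bound the indicator in (A.1) by one and use the second bound in (A.2), given $\mathcal F_{t-1}$.

Thus the expectation for the pair $(i,l)$ in (A.1) is at most $\eta+\zeta P\{(i,l)\text{ is bad}\}$ in absolute value. Let $d_i$ be the number of bad pairs containing $i$. Since $2|c_ic_l|\le c_i^2+c_l^2$, the middle term of (A.1) is at most
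$$m^2\eta+\zeta E\sum_ic_i^2d_i .$$

**Step 3: Counting bad pairs.** Suppose that $d_i\ge1$, and let $t$ be the largest $\tau(i,l)$ among the bad partners $l$ of $i$. Write $y_i=y_{t,i}$ and $y_l=y_{t,l}$. The triangle inequality gives $|y_i|>3\sqrt\gamma/4$. By monotonicity, every bad partner satisfies $|y_i-y_l|<\sqrt\gamma/4<|y_i|/3$, and so $y_i^{\rm T}y_l>\frac23|y_i|^2$.

Because $I-\Pi_t$ is an orthogonal projection, the $l$th coordinate of $y_i$ is $y_i^{\rm T}y_l$ and its $i$th coordinate is $|y_i|^2$. Summing squares of coordinates yields
$$(1+4d_i/9)\,|y_i|^4\le|y_i|^2 .$$
It follows that $d_i\le9/(4|y_i|^2)<4/\gamma$. It also follows that $|y_i|^2\le9/13$, so $h_i>1/4$. Hence $d_i\le(4/\gamma)1\{h_i>1/4\}$, which completes the proof. □

### A.2 Lower bounds in Theorems 4.2 and 4.3

Let $k$ be $k_{\rm fix}$ or $k_{\rm seq}$, as appropriate, and fix $0<\epsilon<1/4$. Positive constants $C$ and $c$ may depend on $\epsilon$ and on the fixed quantities, but the constants in $O(\epsilon)$ are absolute. All bounds are uniform over designs, estimators and the support of the prior defined below. Note that $J\asymp k^{1/(2s+1)}$ and $\log N=o(J)$.

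**Step 1: A prior.** By continuity and (C1), there are $\Delta>0$ and finitely many compact intervals $I_\ell\subset\{f>0\}$, of length $(1+\epsilon)\Delta$ and with disjoint interiors, such that
$$\Delta\sum_\ell\min_{I_\ell}g_0\ge1-\epsilon,\qquad \Delta\sum_\ell\min_{I_\ell}f\ge1-\epsilon .$$
Put $a_\ell=(1-\epsilon)\min_{I_\ell}g_0$ and $b_\ell=(1-\epsilon)\min_{I_\ell}f$. Then $0<a_\ell\le\rho b_\ell$, and $\bar a=\Delta\sum_\ell a_\ell$ satisfies
$$(1-\epsilon)^2\le\bar a\le(1-\epsilon)/(1+\epsilon).$$

Let $I_\ell'$ be the interval of length $\Delta$ with the same centre as $I_\ell$. Choose fixed smooth functions $\beta_\ell,\chi_\ell$, with values in $[0,1]$ and supports in the interior of $I_\ell$. We require $\beta_\ell=1$ near $I'_\ell$ and $\chi_\ell=1$ near the support of $\beta_\ell$.

Put $\sigma=J^{-1/2}$, let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and define $\kappa_\ell=\chi_\ell\cdot(\beta_\ell*\varphi_\sigma)$. Each derivative of $\kappa_\ell$ is bounded uniformly in $J$, and $\kappa_\ell\to1$ uniformly on $I'_\ell$. Moreover,
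$$\int|\kappa_\ell-\beta_\ell*\varphi_\sigma|\le Ce^{-cJ}. \tag{A.3}$$

Consider the frequencies $\omega_j=2\pi j/\Delta$ in $[\epsilon J,J)$. Put $\lambda_j=\lambda(\omega_j/J)$ and
$$e_{j1}(x)=\sqrt{2/\Delta}\cos(\omega_jx),\qquad e_{j2}(x)=\sqrt{2/\Delta}\sin(\omega_jx).$$
For $\alpha=(\ell,j,h)$ with $h\in\{1,2\}$, let
$$u_\alpha=\kappa_\ell\,(e_{jh}-\bar e_\alpha),\qquad \bar e_\alpha=\int\kappa_\ell e_{jh}\Big/\int\kappa_\ell .$$
By (A.3) and the Fourier transform of $\varphi_\sigma$, we have $|\bar e_\alpha|\le Ce^{-cJ}$.

Let $\psi$ be a symmetric, compactly supported, continuously differentiable density with variance 1 and Fisher information at most $1+\epsilon$. Define
$$g_\theta=g_0+\sum_\alpha\theta_\alpha u_\alpha,\qquad \tau_\alpha^2=\frac{a_\ell\lambda_j}{k(1-\lambda_j)},$$
where the $\theta_\alpha/\tau_\alpha$ are independent with density $\psi$. There are $O(J)$ coordinates, each bounded by $Ck^{-1/2}$. Hence $\sup|g_\theta-g_0|\le CJk^{-1/2}\to0$, and eventually $g_\theta$ is a density with $g_\theta\le\rho f$.

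Next we check the Sobolev constraint. Leibniz's rule gives
$$\sum_h\|u_{\ell jh}^{(s)}\|^2\le\{2(1+\epsilon)+o(1)\}\,\omega_j^{2s}.$$
Since $\omega_j^{2s}\lambda_j/(1-\lambda_j)=J^{2s}\lambda_j(1-\lambda_j)$, a Riemann sum and (4.1) give
$$E\|(g_\theta-g_0)^{(s)}\|^2\le\{(1+\epsilon)\bar a+o(1)\}Q\le\{1-\epsilon+o(1)\}Q .$$
The squared norm is a quadratic form in $\theta$ of dimension $O(J)$. By Leibniz's rule and Parseval's identity, its matrix has operator norm $O(J^{2s})$. Its variance is therefore $O(J^{4s+1}k^{-2})=O(1/J)$. Thus $g_\theta\in\mathcal G$ with prior probability tending to one.

**Step 2: The van Trees inequality.** Given $\hat p$, put $\hat g=\hat pf/\delta$. We may assume that $\hat g$ is square integrable. Let $\hat\theta_\alpha$ be $\int_{I'_\ell}e_{jh}(\hat g-g_0)/\kappa_\ell$, projected onto the smallest interval containing the support of $\theta_\alpha$.

On $I'_\ell$ the $e_{jh}$ are orthonormal and orthogonal to constants. By Bessel's inequality, the loss in (2.1) is at least $\{1-o(1)\}|\hat\theta-\theta|^2$. Also $|\hat\theta-\theta|^2\le CJ/k$ always. Using Step 1, we obtain
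$$\sup_{\mathcal G}\mathrm{MISE}(\hat p)\ge E|\hat\theta-\theta|^2-o(J/k), \tag{A.4}$$
where the expectation includes the prior.

The joint density of $(X_i,Y_i)$ is $\delta g_\theta$ on $\{Y_i=1\}$ and $f-\delta g_\theta$ on $\{Y_i=0\}$. Let $S_\alpha$ be the score for $\theta_\alpha$ from all $N$ pairs; it is bounded and has mean zero. Put
$$\mathcal I_\alpha(\theta)=E_\theta\{E_\theta(S_\alpha|T)^2\},$$
and let $\bar{\mathcal I}_\alpha$ be its prior mean.

Integration by parts shows that $\hat\theta_\alpha-\theta_\alpha$ has inner product one with the sum of $S_\alpha$ and the prior score. As $\hat\theta_\alpha$ is a function of $T$, we may replace $S_\alpha$ by $E_\theta(S_\alpha|T)$. The Cauchy–Schwarz inequality then gives the van Trees bound (Gill and Levit, 1995),
$$E(\hat\theta_\alpha-\theta_\alpha)^2\ge\{\bar{\mathcal I}_\alpha+(1+\epsilon)\tau_\alpha^{-2}\}^{-1}. \tag{A.5}$$

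Put $w_j=\lambda_j^2/\sum_{j'}\lambda_{j'}^2$. In Steps 3 and 4 we prove that
$$\sum_\alpha w_ja_\ell^2\,\mathcal I_\alpha(\theta)\le(2/\Delta)\{1+O(\epsilon)+o(1)\}k . \tag{A.6}$$

**Step 3: Reduction to Gaussian covariates.** Fix $\theta$. Eventually $a_\ell\kappa_\ell\le g_\theta$ and $b_\ell\kappa_\ell\le f-\delta g_\theta$. We can therefore give each individual an unobserved label $L_i$, independently of the other individuals and of $\xi$, such that the joint density of $(X_i,Y_i,L_i)$ is
$$\delta a_\ell\kappa_\ell(x)\ \text{ at }(x,1,\ell),\qquad b_\ell\kappa_\ell(x)\ \text{ at }(x,0,\ell).$$
The remaining mass has $L_i=0$, and we call those individuals unlabelled.

Given $L_i=\ell\neq0$, the covariate is independent of $Y_i$ and has density proportional to $\kappa_\ell$. Also, eventually,
$$P(Y_i=1|L_i=\ell)\le\rho\delta,\qquad P(L_i\ne0)\ge1-2\epsilon . \tag{A.7}$$

Define
$$c_{i\ell}=1\{L_i=\ell\}\{Y_i-(1-Y_i)\delta a_\ell/b_\ell\}.$$
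A direct calculation shows that $S_\alpha$ is the conditional expectation, given the pairs $(X_i,Y_i)$ and $\xi$, of
$$a_\ell^{-1}\sum_ic_{i\ell}\{e_{jh}(X_i)-\bar e_\alpha\}.$$
We may therefore use this sum in place of $S_\alpha$ in the definition of $\mathcal I_\alpha$. Dropping $\bar e_\alpha$ changes $\mathcal I_\alpha$ by at most $CN^2e^{-cJ}=o(1)$. Write $Z_\alpha=a_\ell^{-1}\sum_ic_{i\ell}e_{jh}(X_i)$.

Now define a law $\tilde P$ by changing only the conditional law of the labelled covariates. Given $L_i=\ell$, let $X_i=U_i+\sigma G_i$, where $U_i$ has density proportional to $\beta_\ell$, $G_i$ is standard normal, and $U_i,G_i,Y_i$ are independent. By (A.3), the total variation distance between the two laws of $\xi$ and the $N$ triples $(X_i,Y_i,L_i)$ is at most $CNe^{-cJ}$.

Under either law $|Z_\alpha|\le CN$, and so
$$E\{E(Z_\alpha|T)^2\}=\sup_{|q|\le CN}E\{2q(T)Z_\alpha-q(T)^2\}.$$
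Passing to $\tilde P$ thus changes this quantity by at most $CN^3e^{-cJ}=o(1)$.

Let $\mathcal H$ be generated by $\xi$, all labels, all outcomes, the $U_i$, and the covariates of the unlabelled individuals. Given $\mathcal H$, the $G_i$ are independent standard normal, and each test result is a function of the earlier assay results. Each assay is a known constant plus an adaptively chosen linear combination of the labelled covariates. We are therefore in the setting of Proposition 4.1, with $n=n_X$ and with weight vectors restricted to the labelled individuals; unused assays are given zero weights.

Let $h_i$ be the resulting leverages, and define the sets of labelled individuals
$$\mathcal E=\{i:h_i\ge1-\epsilon\},\qquad \mathcal E^+=\{i:h_i>1/4\}.$$
Then $\mathcal E\subseteq\mathcal E^+$, and
$$|\mathcal E|\le\min(N,n_X)/(1-\epsilon),\qquad |\mathcal E^+|\le4\min(N,n_X).$$

Conditioning on $\mathcal H$ as well as on $T$ can only increase the mean square of a conditional expectation. For each $\ell$, apply Proposition 4.1 given $\mathcal H$, with $c_i=c_{i\ell}$ and $\gamma=\epsilon$. Here $\max_jw_j=O(1/J)$, so $\zeta=O(J^{-1/4})$ and $N^2\eta=o(1)$. Moreover, $\sum_\ell c_{i\ell}^2\le Y_i+\rho^2\delta^2$. Summing over $\ell$ gives
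$$\frac\Delta2\sum_\alpha w_ja_\ell^2\,\mathcal I_\alpha(\theta)\le V(\mathcal E)+o(1)V(\mathcal E^+)+C\delta^2\min(N,n_X)+o(1),$$
where $V(\mathcal S)=\tilde E\sum_{i\in\mathcal S}Y_i$. The third term is $o(k)$, because $k\ge k_{\rm fix}$ eventually in both theorems.

**Step 4: Counting the cases with high leverage.** To prove (A.6), it remains to show that
$$V(\mathcal E)\le\{1+O(\epsilon)+o(1)\}k,\qquad V(\mathcal E^+)=O(k).$$

Suppose first that the assays are fixed. Then $\mathcal E$ and $\mathcal E^+$ depend only on $\xi$ and on the set of labelled individuals. Given these, (A.7) shows that each labelled individual is a case with probability at most $\delta/(1-2\epsilon)$. The bounds on $|\mathcal E|$ and $|\mathcal E^+|$ now give both claims with $k=k_{\rm fix}$.

Now let the design be sequential. Clearly
$$V(\mathcal E)\le\min\{\delta N,\ n_X/(1-\epsilon)\},\qquad V(\mathcal E^+)\le\min(\delta N,\ 4n_X).$$
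Condition on $\xi$, all labels, all covariates and the outcomes of the unlabelled individuals. The remaining outcomes are independent, and by (A.7) each equals one with probability at most $\rho\delta$.

Under this conditioning, $\mathcal E^+$ is determined by the sequence of test results. It is therefore one of at most $2^{n_Y}$ fixed sets, each of size at most $4n_X$. For $t>0$, it follows that
$$\tilde E\exp\Big(t\sum_{i\in\mathcal E^+}Y_i\Big)\le2^{n_Y}\exp(4n_X\rho\delta e^t).$$
Taking $e^t=z/\log z$ and using Jensen's inequality, we obtain
$$V(\mathcal E)\le V(\mathcal E^+)\le n_Y\,\frac{\log2+4\rho/\log z}{\log z-\log\log z}=\{1+o(1)\}\frac{n_Y}{\log_2z}.$$
This proves both claims with $k=k_{\rm seq}$, and hence (A.6).

**Step 5: Conclusion.** Apply the inequality $1/x\ge2y-y^2x$ to (A.5), with $y=a_\ell\lambda_j/k$. Then $y^2\tau_\alpha^{-2}=a_\ell\lambda_j(1-\lambda_j)/k$. Summing over $\alpha$, and using (A.6) and Riemann sums, we find that
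$$E|\hat\theta-\theta|^2\ge\frac J{\pi k}\Big[2\bar a\int_\epsilon^1\lambda-(1+\epsilon)\bar a\int_\epsilon^1\lambda(1-\lambda)-\{1+O(\epsilon)\}\int_\epsilon^1\lambda^2-o(1)\Big].$$
The bracket equals $\int_0^1\lambda+O(\epsilon)+o(1)$. Since $\epsilon$ is arbitrary, (A.4) and (4.1) give both lower bounds. □

### A.3 Upper bounds in Theorems 4.2 and 4.3

**Step 1: Risk of the estimator (3.1).** Let $\phi_g$ be the Fourier transform of $g$. Then
$$E\Phi=\mu\phi_g,\qquad \mathrm{Var}\,\Phi\le\mu+|\phi_g|^2\,\mathrm{Var}K .$$
Also $|1-\Lambda(\omega)|\le|\omega/J|^s1\{|\omega|>J/\log J\}$. Write $g=(g-g_0)+g_0$. Since $g_0\in W^s$ is fixed, the bias of $\hat g$ has norm at most $J^{-s}\{\sqrt Q+o(1)\}$. By Plancherel's identity and (4.1),
$$E\|\hat g-g\|^2\le\frac J{\pi k}\Big[\frac k\mu\Big\{\int_0^1\lambda^2+o(1)\Big\}+\int_0^1\lambda(1-\lambda)+o(1)\Big]+\frac{\mathrm{Var}K}{\mu^2}\|g\|^2, \tag{A.8}$$
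uniformly over $\mathcal G_0$.

On $\mathcal G$ we have $\|g\|\le\rho\|f\|$. Thus, if $\mu\ge\{1-O(\epsilon)\}k$ and $\mathrm{Var}K=O(k)$, the risk is at most $\{1+O(\epsilon)+o(1)\}r(k)$. In the unpooled design, $K$ is binomial with mean exactly $k_{\rm fix}$. This proves Theorem 4.2.

**Step 2: Resources used in Section 3.2.** If $n_X\le n_Y$, then $\delta'=\delta\ge1/z$. If $n_X>n_Y$, then $\delta'\sim b\delta\sim(\log_2z)/z$. In both cases $\delta'\to0$ and, eventually,
$$k\log_2(1/\delta')\le n_Y,\qquad kb\le n_X .$$
Since $k=o(n_Y)$, the two stages eventually use at most

- $B(m_0+D)\le(1-\epsilon)n_Y$ tests,
- $BDb\le(1-2\epsilon)n_X$ assays, and
- $BMb\le k/\delta\le N$ specimens.

**Step 3: Number of cases retained.** Put $q=2^{-1/D}$. Suppose that the set $\mathcal D$ of positive units in a batch has at most $D$ elements. Consider another set $\mathcal D'$ with $|\mathcal D'|\le|\mathcal D|$, and put $u=|\mathcal D'\setminus\mathcal D|$ and $u'=|\mathcal D\setminus\mathcal D'|$. Then $u'\ge\max(u,1)$.

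One test distinguishes the two sets with probability
$$q^{|\mathcal D|}(1-q^u)+q^{|\mathcal D'|}(1-q^{u'})\ge1-(q^u+q^{u'})/2 .$$
It therefore fails to distinguish them with probability at most $q^u$ if $u\ge1$, and at most $(1+q)/2$ if $u=0$. By a union bound, the first stage fails to return $\mathcal D$ with probability at most
$$2^D\Big\{\sum_{u=1}^D(Mq^{m_0})^u+\Big(\frac{1+q}2\Big)^{m_0}\Big\}.$$
This tends to zero, because $Mq^{m_0}\le D(\delta')^{\epsilon}$.

The size of $\mathcal D$ is binomial, with mean tending to $(1-\epsilon)D$. For $D$ large enough in terms of $\epsilon$, Chebyshev's inequality gives $E(|\mathcal D|1\{|\mathcal D|>D\})\le\epsilon D$. Consequently $\mu\ge(1-5\epsilon)k$ eventually.

The batches are independent, and the number of cases in each is binomial with mean at most $D$. Hence $\mathrm{Var}K=O(k)$ and $EK^4=O(k^4)$. The selection depends only on the outcomes and on $\xi$. Step 1 therefore applies, and it proves the upper bound when $n_X\le n_Y$.

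**Step 4: The estimator of Section 3.3.** First ignore the limit on tests. Given the data and the first two stages, the $\hat K_r$ are independent. They have means $K_r$, because $N_{r,t}$ increases to $K_r$ almost surely. If $K_r\le1$, then $\hat K_r=K_r$.

In general, $N_{r,t}-N_{r,t-1}$ is at most $K_r$, and it is nonzero with conditional probability at most $K_r^22^{-t}$. The $t$th term of (3.2), including the indicator of $\{H_r\ge t\}$, thus has conditional second moment at most $K_r^4(2/3)^t$. By Minkowski's inequality, the conditional variance of $\hat K_r$ is at most $CK_r^41\{K_r\ge2\}$.

Given $K$, the count $K_r$ is binomial with success probability at most $C/(Ak)$, since $g\le\rho f$ is bounded. Its factorial moments give
$$E(K_r^41\{K_r\ge2\})\le C/A^2 .$$
There are $O(Ak)$ bins, and replacing a covariate by its bin midpoint moves it by at most $1/(Ak)$. Hence, uniformly over $|\omega|\le J$,
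$$E|\tilde\Phi(\omega)-\Phi(\omega)|^2\le Ck/A+CJ^2/A^2=o(k).$$
Replacing $\Phi$ by $\tilde\Phi$ therefore changes $\hat g$ by a term whose mean squared norm is $o(J/k)$.

The number of additional tests is at most $CAk+2W$, where $W=\sum_rH_rK_r$. We have $EW=3\mu=O(k)$ and
$$\mathrm{Var}\,W\le CE\sum_rK_r^2+9\,\mathrm{Var}K=O(k).$$
By Step 2, at least $\epsilon n_Y\ge\epsilon k\log_2z$ tests remain, and $A=o(\log z)$. By Chebyshev's inequality, the tests run out with probability $O(1/k)$. This event adds $O(1/k)=o(J/k)$ to the risk. Letting $\epsilon\to0$ completes the proof of Theorem 4.3.

**Step 5: Unknown $f$.** The assays in Remark 4.1 fit within the budget, by Step 2. The function $\hat p\hat f/\delta$ is the pointwise projection of $\hat g$ onto $[0,\rho\hat f]$, and $0\le g\le\rho f$. Therefore
$$|\hat pf/\delta-g|\le|\hat g-g|+2\rho|\hat f-f| .$$
Since $f\in W^s$ is fixed, the calculation of Step 1 gives $E\|\hat f-f\|^2=O(J/m)+o(J^{-2s})$. This is $o(J/k)$ when $k=o(n_X)$, because $k\le\delta N=o(N)$ as well. □

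### A.4 Proof of Theorem 4.1

The upper bound is (A.8) with $K=\mu=k=n$ and $\mathrm{Var}K=0$.

For the lower bound, take any design and estimator for the problem of Theorem 4.1. Consider the prevalence problem with
$$f=g_0,\qquad \rho=2,\qquad \delta=1/n,\qquad n_X=n,$$
and with $2nN$ specimens and $2nN$ tests. Here $z\to\infty$ and $k_{\rm seq}=n$, and (C1) and (C2) hold.

Test every specimen individually. With probability at least $1-2/N$, there are at least $N$ cases. If so, apply the given design to the first $N$ cases, whose covariates are i.i.d. with density $g$, and put $\hat p=\delta\hat g/f$. Otherwise put $\hat p=0$. This gives
$$\mathcal R_{\rm seq}\le\sup_{g\in\mathcal G_0}E\|\hat g-g\|^2+O(1/N).$$
Since $1/N=o\{r(n)\}$, the lower bound in Theorem 4.3 completes the proof. □
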